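\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[nocompress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rk}{rk}
\allowdisplaybreaks

\begin{document}

\title{Value of Communication on Countable State Spaces: Light Tails Make the Pareto Front Piecewise Linear Almost Everywhere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value of communication is the absolute slope of the Pareto front between estimation cost and transmission frequency. Luo, Li, and Pappas stated that this front is piecewise linear for bi-objective average-cost Markov decision processes (MDPs) on countable state spaces, under a standard recurrence and coercivity assumption. We show that the assumption is insufficient, and prove a replacement for any number of objectives. With finitely many actions, one nonnegative cost, and finitely many bounded resource costs, the front is locally affine at almost every efficient budget, provided that its faces are spanned by deterministic policies with light tails. A tail is light if stationary probabilities decay like the inverse $p$-th power, $p>1$, of the rank of the state times its mean passage time to a reference state. The exponent is sharp: at $p=1$, every positive, continuous, convex, strictly decreasing function on $[0,1]$ is the front of a two-action MDP that satisfies the standard assumption. We then treat semantics-aware remote estimation without truncation. For every finite irreducible Markov source, under a summability condition on the persistence costs, almost every efficient budget lies inside a linear segment. The exceptional set cannot be made countable: an explicit three-state source over a reliable channel has uncountably many corner points.
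\end{abstract}

\section{Introduction}
A sensor that reports a process to a remote receiver pays for every transmission. Its designer therefore needs the whole tradeoff curve between estimation cost and communication. Luo, Li, and Pappas~\cite{LLP} model this tradeoff as a bi-objective MDP and call the absolute slope of the curve the \emph{value of communication}. Their main result~\cite[Thm.~2]{LLP} says that the curve is piecewise linear, that its slopes are Lagrange multipliers, and that its points are mixtures of deterministic corner policies. A table of a few policies would then be exactly optimal over a continuum of budgets.

For finite MDPs, this structure comes from a polytope of occupation measures. Ages and queue lengths are unbounded, however, and the theorem in~\cite{LLP} is stated for countable state spaces. Its proof carries piecewise linearity through the limit of value iteration~\cite[Appendix]{LLP}. Such a limit need not be piecewise linear, and we shall see that the statement itself fails. This leaves the question: \emph{What makes the front of a countable MDP consist of flat pieces, and does the communication model have this property?}

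\subsection{Main Contributions}
\subsubsection{A Tail Condition for Any Number of Objectives}
We consider countable MDPs with finitely many actions, one nonnegative cost, and $d$ bounded resource costs. If the faces of the front are spanned by deterministic policies with light tails, then countably many flat facets cover almost all efficient budgets (Theorem~\ref{thm:main}). On each facet, the value of communication is constant and mixtures of $d+1$ deterministic policies are optimal. No unichain assumption is needed, and the tail bounds need not be uniform over policies.

\subsubsection{Sharpness of the Exponent}
The tail condition involves an exponent $p>1$. At $p=1$, every positive, continuous, convex, strictly decreasing function on $[0,1]$ is a Pareto front under the assumption of~\cite{LLP} (Theorem~\ref{thm:sharp}).

\subsubsection{The Untruncated Communication Model}
For every finite irreducible source, with persistence costs satisfying~\eqref{eq:summable}, the front is locally linear at almost every efficient budget. For unbounded persistence costs and two broad families of sources, there are finitely many breakpoints below any price at which communication is still strictly useful (Theorem~\ref{thm:semantic}). In contrast, one three-state source over a reliable channel has uncountably many corners (Theorem~\ref{thm:example}).

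\subsection{Organization of the Paper}
Section~\ref{sec:lit} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:form} set up the model and the optimization problems. Section~\ref{sec:general} states the four theorems and proves the two on general MDPs. Section~\ref{sec:comm} proves the two on the communication model, and Section~\ref{sec:end} concludes.

\section{Literature Overview}\label{sec:lit}
\subsection{Remote Estimation of Markov Sources}
The communication model is that of~\cite{LLP,LProle}, where the receiver uses a maximum a posteriori (MAP) rule. For continuous-time sources, Liyanaarachchi, Ulukus, and Akar~\cite{LUA} show that the MAP estimate eventually settles if the source is reversible or has a unique most likely state, and that it can otherwise oscillate forever. The same distinction underlies Theorems~\ref{thm:semantic} and~\ref{thm:example}. We control the oscillations by the equidistribution method that Bell and Gerhold~\cite{BG} and Kelmendi~\cite{Kel} use for signs of linear recurrences.

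\subsection{Multi-Objective MDPs}
Polyhedral descriptions of the front are known for finite MDPs with discounted~\cite{LJS} and average~\cite{BBCFK} criteria. The closest result after~\cite{LLP} is that of Luo and Pappas~\cite{LPexact}. It describes vertices, edges, and mixing policies for any number of objectives, and assumes a finite unichain model.

For countable state spaces, constrained optimal policies and their representation by deterministic ones are classical~\cite{Sen93,Alt,Bor}. We claim no novelty for mixing as such. Those results concern one budget at a time. They do not say whether the same deterministic policies remain optimal at neighboring budgets, which is the question here.

Our two examples have analogues in ergodic optimization. Kucherenko and Wolf~\cite{KW} realize every compact convex set as a rotation set of a shift, and Bousch~\cite{Bou} studies a convex set whose boundary is governed by Sturmian sequences. The volume estimate in our main proof is a variant of Alexandrov's comparison principle for Monge--Amp\`ere measures~\cite{Gut}. It uses the Laguerre cells familiar from semi-discrete optimal transport.

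\section{Semantics-Aware Communication Model}\label{sec:model}
The source $X_t$ is an irreducible Markov chain with matrix $\Gamma$ on a finite alphabet $\mathcal X$, $|\mathcal X|\ge2$. In each slot, the sensor sees $X_t$ and either transmits it ($U_t=1$) or stays silent ($U_t=0$). Packets are lost independently with probability $p_f\in[0,1)$, and the sensor learns each outcome. If the last delivered value is $z$ and has age $\theta\ge0$, the estimate is
\[
g(z,\theta)=\arg\max_{x}\Gamma^\theta_{z,x},
\]
with ties broken by a fixed order on $\mathcal X$.

A correct estimate costs nothing. If the pair (source, estimate) has been equal to $(i,j)$, $i\ne j$, for exactly $\delta$ consecutive slots, the cost is $\rho_{i,j}(\delta)$. Throughout, the functions $\rho_{i,j}$ are nonnegative and nondecreasing, and
\begin{equation}
\sum_{\delta\ge1}(p_f\Gamma_{i,i})^{\delta}\rho_{i,j}(\delta)<\infty,\qquad i\ne j.\label{eq:summable}
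\end{equation}
The ratio condition in~\cite[Lemma~2]{LLP} implies~\eqref{eq:summable}.

We use the state $s=(x,z,\theta,\delta)$. Here $x$ is the source value, $z$ is the last value delivered before the slot, and $\theta\ge1$ and $\delta\le\theta$ are the age and error duration that result if nothing is delivered in the slot. Put $\rho(s)=\rho_{x,g(z,\theta)}(\delta)$, with $\delta=0$ and $\rho(s)=0$ if $x=g(z,\theta)$. The per-slot costs are
\[
c(s,u)=\big(1-u(1-p_f)\big)\rho(s),\qquad f(s,u)=u .
\]
The state space consists of the states that can occur after some delivery, listed in order of age. Let $\cS_1$ be the finite set of states of age one. The system starts in $\cS_1$.

\section{Problem Formulations}\label{sec:form}
Consider now any MDP with a countable state space $\cS$, a finite action space $\mathcal U$, a fixed initial state, a cost $c(s,u)\ge0$, and a resource vector $f(s,u)\in[0,1]^d$. Policies may be randomized and history dependent. Let
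\[
\cJ(\pi)=\limsup_{n\to\infty}\frac1n\E^\pi\sum_{t=0}^{n-1}c(S_t,U_t),
\]
and define $F(\pi)\in[0,1]^d$ from $f$ in the same way, componentwise. Let $\Pi$ be the set of policies with $\cJ(\pi)<\infty$, assumed nonempty. Vector inequalities are componentwise, and ``null'' and ``almost every'' refer to Lebesgue measure on $\R^d$.

\subsection{Constrained and Pareto Formulations}
For a budget $\beta\in\R^d$, let
\[
\phi(\beta)=\inf\{\cJ(\pi):\pi\in\Pi,\ F(\pi)\le\beta\}.
\]
This function is nonincreasing. It is convex because one can choose between two policies at random at time zero.

A budget is \emph{efficient} if $\phi(\beta)<\infty$ and $\phi(\beta')>\phi(\beta)$ for all $\beta'\le\beta$, $\beta'\ne\beta$. Let $\cB$ be the set of efficient budgets. The \emph{Pareto front} is the graph of $\phi$ over $\cB$. When the infima are attained, this is the usual set of nondominated objective vectors. A \emph{corner} is a point of the front that is an extreme point of the epigraph of $\phi$. The \emph{value of communication} is $\eta=-\nabla\phi$, where this gradient exists.

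\subsection{Lagrangian Formulation}
For $\lambda\in\R^d$, put $\ell^\lambda=c+\lambda\cdot f$ and
\[
\cL(\lambda)=\inf_{\pi\in\Pi}\{\cJ(\pi)+\lambda\cdot F(\pi)\}.
\]
A minimizer is called \emph{$\lambda$-optimal}. The function $\cL$ is finite and concave, and its superdifferentials $\partial\cL(\lambda)$ lie in $[0,1]^d$. Define
\[
\Lambda=\{\lambda>0:\partial\cL(\lambda)\text{ has nonempty interior}\}.
\]
For $d=1$, this is the set of breakpoints in~\cite{LLP}.

\begin{lemma}\label{lem:dual}
The set $\Lambda$ is countable. For $\lambda\in\Lambda$, we have $\phi(\beta)=\cL(\lambda)-\lambda\cdot\beta$ on the interior of $\partial\cL(\lambda)$. Almost every $\beta\in\cB$ lies in $\partial\cL(\lambda)$ for some $\lambda>0$.
\end{lemma}
\begin{IEEEproof}
Superdifferentials at distinct points have disjoint interiors, so $\Lambda$ is countable. For $\lambda\ge0$, we have $\cL(\lambda)=\inf_\beta\{\phi(\beta)+\lambda\cdot\beta\}$. The closure of $\phi$ is therefore $\sup_{\lambda\ge0}\{\cL(\lambda)-\lambda\cdot\beta\}$. It agrees with $\phi$ on the interior of its domain, which gives the second claim.

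At almost every $\beta\in\cB$, the function $\phi$ is differentiable. Put $\lambda=-\nabla\phi(\beta)\ge0$. If $\lambda>0$, then $\beta\in\partial\cL(\lambda)$. If $\lambda_i=0$, efficiency makes $\beta$ the leftmost minimizer of $\phi$ on its line in the $i$-th coordinate direction. Such points form a null set by Fubini's theorem.
\end{IEEEproof}

\section{Pareto Analysis for Countable MDPs}\label{sec:general}
\subsection{Model and Assumptions}
Fix an enumeration of $\cS$, and let $\rk(s)\in\{1,2,\dots\}$ be the rank of $s$. For a state $o$, let $\tau_o=\min\{t\ge1:S_t=o\}$.

\begin{definition}
An \emph{operating class} is a stationary deterministic policy $\pi$ together with a positive recurrent class $R$ of its chain, subject to two requirements. The stationary distribution $\mu$ on $R$ has finite mean cost, and some policy leads from the initial state to a state $o\in R$ with finite expected time and cost.
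\end{definition}

An operating class is run by moving to $o$ and then following $\pi$. We also write $\pi$ for the resulting policy. Its averages converge, and $\cJ(\pi)=\mu(c)$ and $F(\pi)=\mu(f)$.

\begin{definition}
Let $T(s)=\E^\pi_s\tau_o$. An operating class is \emph{light} if, for some $p>1$,
\begin{equation}
\sup_{s\in R}\ \mu(s)\,\big[\rk(s)\,T(s)\big]^{p}<\infty.\label{eq:light}
\end{equation}
A multiplier $\lambda>0$ is \emph{regular} if $\partial\cL(\lambda)$ is the convex hull of the vectors $F(\pi)$ of the light $\lambda$-optimal classes.
\end{definition}

Changing $o$ within $R$ changes $T$ by a bounded amount, so lightness does not depend on $o$. The exponent and the supremum in~\eqref{eq:light} may vary from class to class.

The following is the standing assumption of~\cite{LLP}. We impose it only where we say so.

\begin{assumption}\label{as:1}
Some stationary policy, possibly randomized, makes $\cS$ a single positive recurrent class with finite average cost. For every $r$, only finitely many states satisfy $\min_uc(s,u)\le r$.
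\end{assumption}

\begin{lemma}\label{lem:standard}
Under Assumption~\ref{as:1}, for every $\lambda>0$, the set $\partial\cL(\lambda)$ is the convex hull of the vectors $F(\pi)$ of the $\lambda$-optimal operating classes.
\end{lemma}
\begin{IEEEproof}
This is standard~\cite{Bor}; see Appendix~\ref{app:standard}.
\end{IEEEproof}

\subsection{Overview of the Main Results}
The first result replaces~\cite[Thm.~2]{LLP} and extends it to $d+1$ objectives.

\begin{theorem}\label{thm:main}
Suppose that every $\lambda>0$ is regular. This is the case, in particular, if Assumption~\ref{as:1} holds and every Pareto-optimal operating class is light.
\begin{enumerate}
\item[i)] Almost every $\beta\in\cB$ is interior to one of the countably many convex sets $\partial\cL(\lambda)$, $\lambda\in\Lambda$.
\item[ii)] Over each of these sets, the front is the flat facet $\phi(\beta)=\cL(\lambda)-\lambda\cdot\beta$. In its interior, $\eta(\beta)=\lambda$.
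\item[iii)] Every point of a facet is attained by choosing at random, at time zero, among at most $d+1$ light operating classes.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:pfmain}.
\end{IEEEproof}

The second result shows that $p>1$ cannot be relaxed to $p=1$.

\begin{theorem}\label{thm:sharp}
Let $\psi:[0,1]\to(0,\infty)$ be continuous, convex, and strictly decreasing. There is an MDP with $\mathcal U=\{0,1\}$ and $f(s,u)=u$ that satisfies Assumption~\ref{as:1}, in which every operating class satisfies~\eqref{eq:light} with $p=1$, and whose Pareto front is the graph of $\psi$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:pfsharp}.
\end{IEEEproof}

\begin{remark}
For $\psi(\beta)=1+(1-\beta)^2$, the front contains no segment and $\Lambda$ is empty. Thus the piecewise linearity asserted in~\cite[Thm.~2]{LLP} does not hold under Assumption~\ref{as:1} alone.
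\end{remark}

The communication model needs a separate argument. It has zero-cost states of every age, so it does not satisfy Assumption~\ref{as:1}. For this model, put $\cL^\infty=\sup_\lambda\cL(\lambda)\le\infty$, and call $\lambda>0$ \emph{active} if $\cL(\lambda)<\cL^\infty$. Equivalently, the interval $\partial\cL(\lambda)$ does not reach the frequency zero.

\begin{theorem}\label{thm:semantic}
In the model of Section~\ref{sec:model}, the following hold for every finite irreducible source, every $p_f<1$, and all persistence costs satisfying~\eqref{eq:summable}.
\begin{enumerate}
\item[i)] Almost every $\beta\in\cB$ is interior to a linear segment of the front.
\item[ii)] Every active multiplier is regular. Thus, for active $\lambda\in\Lambda$, both ends of the segment of slope $-\lambda$ are attained by operating classes, and its other points by mixing these two.
\item[iii)] Suppose that all $\rho_{i,j}$ are unbounded. Suppose also that $\Gamma$ either has only real eigenvalues, or is aperiodic with a unique state of largest stationary probability. Then $\Lambda\cap(0,\lambda_{\max}]$ is finite for every active $\lambda_{\max}$.
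\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:pfsem}.
\end{IEEEproof}

\begin{theorem}\label{thm:example}
In the model of Section~\ref{sec:model}, let $p_f=0$, let $\rho_{i,j}(1)=1$ for all $i\ne j$, and let
\[
\Gamma=\frac14\begin{bmatrix}0&3&1\\1&0&3\\3&1&0\end{bmatrix}.
\]
Then a compact interval of active multipliers contains a nonempty subset of $\Lambda$ with no isolated points. The front has uncountably many corners.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:pfex}.
\end{IEEEproof}

\subsection{Implications of the Main Results}
First, Theorem~\ref{thm:main} justifies finite lookup tables. Finitely many facets cover all of $\cB$ but a set of arbitrarily small measure. Each facet is in turn exhausted, up to a null set, by polytopes spanned by operating classes. Hence, for every $\varepsilon>0$, mixtures from one finite table are \emph{exactly} optimal at all efficient budgets outside a set of measure $\varepsilon$.

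Second, lightness is often easy to check. Let $\cS\subseteq\mathbb Z^m$ be listed by norm, and suppose that $T(s)=O((1+|s|)^a)$. Then a finite stationary moment of any order above $m+a$ implies~\eqref{eq:light}. For example, a policy for $m$ queues is light if it has a linear mean emptying time and a geometric stationary tail.

Third, the SPLIT algorithm of~\cite{LLP} has a complexity bound that is linear in the number of breakpoints below $\lambda_{\max}$. Theorem~\ref{thm:semantic}(iii) gives conditions under which this number is finite; reversible sources meet its spectral condition. Theorem~\ref{thm:example} shows that the number can be infinite.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}
For a concave function $G$ on $\R^d$ and $x\in\R^d$, write
\[
D_G(\lambda'\,|\,\lambda,x)=G(\lambda)+x\cdot(\lambda'-\lambda)-G(\lambda').
\]
For $x\in\partial G(\lambda)$, this gap is nonnegative and measures how much $G$ bends between $\lambda$ and $\lambda'$. We show that when two optimal policies agree on many states, $\cL$ bends far less than a fixed auxiliary function. A geometric lemma turns this into a statement about volume.

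We use two classical facts~\cite[Sec.~1.1]{Gut}. The points that belong to the superdifferentials of $G$ at two different arguments form a null set. Moreover, $\nu_G(A)=|\partial G(A)|$ defines a Borel measure, where $\partial G(A)=\bigcup_{\lambda\in A}\partial G(\lambda)$ and $|\cdot|$ denotes volume. This measure is finite if $G$ is Lipschitz.

\begin{lemma}\label{lem:volume}
Let $G,H$ be Lipschitz concave functions on $\R^d$, and let $E\subseteq\R^d$. Suppose that $\dim\partial G(\lambda)=m<d$ on $E$. For $\lambda\in E$, let $b_\lambda$ lie in the relative interior of $\partial G(\lambda)$, and let $q_\lambda\in\partial H(\lambda)$. Suppose that, for every $N$, the set $E$ is a finite union of sets within each of which
\begin{equation}
D_H(\lambda'\,|\,\lambda,q_\lambda)\ge N D_G(\lambda'\,|\,\lambda,b_\lambda)\quad\text{for all }\lambda,\lambda'.\label{eq:compare}
\end{equation}
Then $\partial G(E)$ is null.
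\end{lemma}
\begin{IEEEproof}
\textit{Step 1: Reduction to compact sets.}
Let $W_\lambda$ be the $m$-dimensional subspace parallel to $\partial G(\lambda)$. Write $W(r)$ for the closed ball of radius $r$ about zero in a subspace $W$. After a countable decomposition of $E$, we may assume that, for a fixed $r>0$,
\begin{equation}
b_\lambda+W_\lambda(r)\subseteq\partial G(\lambda).\label{eq:ball}
\end{equation}
Let $\Delta>0$ bound the diameter of $\partial G(\R^d)$, and put $\kappa=r/(r+\Delta)$.

Fix $N$. For each of the finitely many sets, take the closure of its set of quadruples $(\lambda,b_\lambda,q_\lambda,W_\lambda)$. Superdifferentials have closed graphs, so~\eqref{eq:compare}, \eqref{eq:ball}, and $q\in\partial H(\lambda)$ persist. The last three entries range over compact sets, so the projection of the closure to the first entry is closed. Intersect these projections with the Borel set $\{\dim\partial G=m\}$ and make them disjoint. We obtain disjoint Borel sets that cover $E$, on each of which~\eqref{eq:compare} and~\eqref{eq:ball} hold for suitable choices of $b_\lambda$ and $q_\lambda$.

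We shall prove that every compact subset $A$ of one of these sets satisfies
\begin{equation}
\nu_{G+H}(A)\ge(r/\Delta)^m(N\kappa)^{d-m}\,\nu_G(A).\label{eq:vol}
\end{equation}
Inner regularity and summation then bound the outer measure of $\partial G(E)$ by $(\Delta/r)^m(N\kappa)^{m-d}\nu_{G+H}(\R^d)$. This tends to zero as $N\to\infty$.

\textit{Step 2: Expansion of cells.}
Choose distinct points $\lambda_1,\dots,\lambda_I\in A$, with data $b_i,q_i,W_i$. Let $P_i$ be the orthogonal projection onto $W_i^\perp$. Define
\[
C_i^G=\{x:D_G(\lambda_j\,|\,\lambda_i,x)\ge0\text{ for all }j\},
\]
and define $C_i^H$ and $C_i^{G+H}$ in the same way. In each family, the cells are convex, cover $\R^d$, and overlap only in hyperplanes. Also $\partial G(\lambda_i)\subseteq C_i^G$ and $C_i^G+C_i^H\subseteq C_i^{G+H}$. For $\varepsilon>0$, put
\[
B_i=\{x\in C_i^G\cap\partial G(A):\|P_i(x-b_i)\|\le\varepsilon\}.
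\]

Let $x\in B_i$, and write $x-b_i=v+y$ with $v\in W_i$ and $y=P_i(x-b_i)$. Both $x$ and $b_i-(r/\Delta)v$ lie in $C_i^G$. Their convex combination with weights $\kappa$ and $1-\kappa$ is $b_i+\kappa y$. Hence
\[
\kappa y\cdot(\lambda_j-\lambda_i)\ge-D_G(\lambda_j\,|\,\lambda_i,b_i)\quad\text{for all }j.
\]
By~\eqref{eq:compare}, it follows that $q_i+N\kappa y\in C_i^H$. Therefore
\[
Y_i=b_i+q_i+W_i(r)+N\kappa P_i(B_i-b_i)
\]
is contained in $C_i^{G+H}$, and the sets $Y_i$ overlap only in null sets. Each section of $B_i$ parallel to $W_i$ lies in a ball of radius $\Delta$, so Fubini's theorem gives
\begin{equation}
\Big|\bigcup_iY_i\Big|\ge(r/\Delta)^m(N\kappa)^{d-m}\Big|\bigcup_iB_i\Big|.\label{eq:cells}
\end{equation}
The union on the left lies within distance $N\kappa\varepsilon$ of the compact set $\partial(G+H)(A)$.

\textit{Step 3: Passage to the limit.}
Keep $\varepsilon$ fixed, and let the finite set become dense in $A$. For almost every $x\in\partial G(A)$, the function $\lambda'\mapsto G(\lambda')-x\cdot\lambda'$ has a unique maximizer $\lambda$, which lies in $A$. An index $i$ with $x\in C_i^G$ maximizes this function over the finite set. Thus $\lambda_i\to\lambda$.

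Every limit point $(b,W)$ of $(b_i,W_i)$ satisfies $b+W(r)\subseteq\partial G(\lambda)$. Since $\partial G(\lambda)$ has dimension $m$ and contains $x$, we have $x-b\in W$. Hence $P_i(x-b_i)\to0$, and eventually $x\in B_i$. Fatou's lemma gives $\liminf|\bigcup_iB_i|\ge\nu_G(A)$. Substituting into~\eqref{eq:cells} and letting $\varepsilon\to0$ proves~\eqref{eq:vol}.
\end{IEEEproof}

We now build the auxiliary function. For states $s\ne o$ and $L\in\{1,2,4,\dots\}$, define
\[
H_{o,s,L}(\lambda)=\inf_\sigma\Big\{\E_s^\sigma\sum_{t<\tau_o}\ell^\lambda(S_t,U_t)+(L-\E^\sigma_s\tau_o)\cL(\lambda)\Big\}.
\]
The infimum is over policies $\sigma$ with $\E_s^\sigma\tau_o\le L$ and finite expected cost up to $\tau_o$. If there is none, put $H_{o,s,L}=0$. Each function in braces is concave, is nonnegative at $\lambda=0$, and has supergradients in $[0,L]^d$. The same is therefore true of $H_{o,s,L}$.

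\begin{lemma}\label{lem:exchange}
Let $\pi$ be a $\lambda$-optimal operating class that contains $o$ and $s\ne o$, and let $T(s)\le L$. Then $\pi$ attains $H_{o,s,L}(\lambda)$, and
\[
q_{s,L}=\E^\pi_s\sum_{t<\tau_o}f(S_t,U_t)+(L-T(s))F(\pi)
\]
belongs to $\partial H_{o,s,L}(\lambda)$.
\end{lemma}
\begin{IEEEproof}
Under $\pi$, the expected sum of $\ell^\lambda-\cL(\lambda)$ over a return cycle of $o$ is zero. Suppose that some $\sigma$ does better than $\pi$ in the infimum. Modify the cycle by switching to $\sigma$ at the first visit to $s$, an event of positive probability. The expected sum becomes negative. By the renewal-reward theorem, repeating this cycle gives $\cJ+\lambda\cdot F<\cL(\lambda)$, a contradiction.

For the second claim, use $\sigma=\pi$ at another multiplier $\lambda'$, together with $\cL(\lambda')\le\cL(\lambda)+F(\pi)\cdot(\lambda'-\lambda)$.
\end{IEEEproof}

For a positive integer $K$, say that an operating class has \emph{type $(o,K)$} if $o\in R$, $T(o)\le K$, and
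\[
\mu(s)[\rk(s)T(s)]^{1+2/K}\le K\quad\text{on }R.
\]
There are countably many types, and every light class has one. Put
\[
H_{o,K}(\lambda)=\sum_{s\ne o}\ \sum_{L=1,2,4,\dots}\frac{H_{o,s,L}(\lambda)-H_{o,s,L}(0)}{[\rk(s)L]^{1+1/K}} .
\]
This function is concave. It is Lipschitz because $\sum_{s,L}\rk(s)^{-1-1/K}L^{-1/K}<\infty$.

\begin{lemma}\label{lem:gap}
To each $\lambda$-optimal class $\pi$ of type $(o,K)$, one can assign $q\in\partial H_{o,K}(\lambda)$ with the following property. If $n\ge\rk(o)$, and $\pi'$ is a $\lambda'$-optimal class of the same type that agrees with $\pi$ on all states of rank at most $n$, then
\[
D_\cL(\lambda'\,|\,\lambda,F(\pi))\le8K^2n^{-1/K}D_{H_{o,K}}(\lambda'\,|\,\lambda,q).
\]
\end{lemma}
\begin{IEEEproof}
For each term of $H_{o,K}$, take the supergradient $q_{s,L}$ of Lemma~\ref{lem:exchange} when that lemma applies, and any supergradient otherwise. Let $q$ be their weighted sum. The gap of $H_{o,K}$ is then the weighted sum of the nonnegative gaps of its terms.

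Start at $o$. Let $e(s)$ be the probability that the chain reaches a rank above $n$ before $\tau_o$, and first does so at $s$. This probability is the same under $\pi$ and $\pi'$. If $e(s)>0$, then $s$ belongs to both classes. Define
\[
y(s)=\E_s^\pi\sum_{t<\tau_o}\big[\ell^{\lambda'}(S_t,U_t)-\cL(\lambda')\big],
\]
and define $y'(s)$ in the same way with $\pi'$. Then $y'(o)=0$ and $y(o)=T(o)D_\cL(\lambda'\,|\,\lambda,F(\pi))$. The two chains agree until they reach a rank above $n$, and all cycle sums are integrable. Since $T(o)\ge1$,
\begin{equation}
D_\cL(\lambda'\,|\,\lambda,F(\pi))\le\sum_{s}e(s)\,[y(s)-y'(s)].\label{eq:exit}
\end{equation}

Fix $s$ with $e(s)>0$. Let $L$ be the least power of two with $L\ge\max\{T(s),T'(s)\}$, where $T'$ refers to $\pi'$. Lemma~\ref{lem:exchange} gives
\begin{align*}
H_{o,s,L}(\lambda')&=y'(s)+L\cL(\lambda'),\\
H_{o,s,L}(\lambda)+q_{s,L}\cdot(\lambda'-\lambda)&\ge y(s)+L\cL(\lambda').
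\end{align*}
Thus $y(s)-y'(s)\le D_{H_{o,s,L}}(\lambda'\,|\,\lambda,q_{s,L})$.

Finally, $e(s)$ is at most the mean number $\mu(s)T(o)$ of visits to $s$ in a cycle, and the same bound holds for $\pi'$. Using the class with the larger passage time, which exceeds $L/2$, we get
\[
e(s)\le\frac{K^2}{[\rk(s)L/2]^{1+2/K}}\le\frac{8K^2n^{-1/K}}{[\rk(s)L]^{1+1/K}} .
\]
Substitution into~\eqref{eq:exit} proves the lemma.
\end{IEEEproof}

\begin{proposition}\label{prop:null}
In any MDP of Section~\ref{sec:form}, the union of $\partial\cL(\lambda)$ over all regular $\lambda\notin\Lambda$ is null.
\end{proposition}
\begin{IEEEproof}
For such a $\lambda$, let $m=\dim\partial\cL(\lambda)<d$. Choose light $\lambda$-optimal classes $\pi_0,\dots,\pi_m$ with affinely independent vectors $F(\pi_j)$, and a type $(o_j,K_j)$ for each. There are countably many possibilities for $m$ and the types. It suffices to treat the set $E$ of multipliers with one fixed choice.

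Let $H$ be the average of the functions $H_{o_j,K_j}$. Let $b_\lambda$ be the average of the vectors $F(\pi_j)$, which lies in the relative interior of $\partial\cL(\lambda)$. Let $q_\lambda$ be the average of the supergradients from Lemma~\ref{lem:gap}.

Given $N$, choose $n\ge\max_j\rk(o_j)$ such that $8K_j^2n^{-1/K_j}\le1/N$ for all $j$. Partition $E$ by the actions of $\pi_0,\dots,\pi_m$ on the states of rank at most $n$. This partition is finite. Within each part, averaging Lemma~\ref{lem:gap} over $j$ gives~\eqref{eq:compare} with $G=\cL$. Lemma~\ref{lem:volume} now applies.
\end{IEEEproof}

We can now prove Theorem~\ref{thm:main}. The boundaries of countably many convex sets form a null set, so (i) follows from Lemma~\ref{lem:dual} and Proposition~\ref{prop:null}.

Next, let $\beta\in\partial\cL(\lambda)$ with $\lambda\in\Lambda$. By regularity and Carath\'eodory's theorem, a mixture of at most $d+1$ light $\lambda$-optimal classes has $F=\beta$ and $\cJ=\cL(\lambda)-\lambda\cdot\beta$. On the other hand, $\phi(\beta')\ge\cL(\lambda)-\lambda\cdot\beta'$ for all $\beta'$. Hence $\beta$ is efficient and the mixture is optimal, which gives (ii) and (iii).

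The sufficient condition in the theorem follows from Lemma~\ref{lem:standard}, since $\lambda$-optimal policies with $\lambda>0$ are Pareto-optimal. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:pfsharp}
Let $\cS$ be the set of finite binary words, listed by length, and start at the empty word $o$. From $w$, action $u$ leads to $wu$ or to $o$, each with probability $1/2$. For $w=w_1\cdots w_n$, put
\begin{align*}
a(w)&=\psi\Big(2^{-n}+\sum_{i=1}^nw_i2^{-i}\Big),\\
c(w,u)&=2^{n+1}\big[a(wu)-a(w)\big]+n\psi(1).
\end{align*}
Since $\psi$ is decreasing, $c(w,u)\ge n\psi(1)$.

A deterministic policy traces an infinite word $u_1u_2\cdots$. Its recurrent class consists of the prefixes of this word, and the prefix of length $n$ has stationary probability $2^{-n-1}$. With $x=\sum_iu_i2^{-i}$, telescoping and continuity give
\[
F=x,\qquad\cJ=\psi(x)-\psi(1)+\psi(1)\sum_{n\ge0}n2^{-n-1}=\psi(x).
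\]
Every $x\in[0,1]$ arises in this way. A word of length $n$ has rank below $2^{n+1}$, and $T\equiv2$. Hence $\mu(s)\rk(s)T(s)\le2$.

Choosing actions by a fair coin gives an irreducible positive recurrent chain with average cost $\int_0^1\psi$. So Assumption~\ref{as:1} holds. By Lemma~\ref{lem:standard}, $\cL(\lambda)=\min_x\{\psi(x)+\lambda x\}$ for $\lambda>0$. Convex duality yields, for $\beta\ge0$,
\[
\phi(\beta)\ge\sup_{\lambda>0}\{\cL(\lambda)-\lambda\beta\}=\psi(\min\{\beta,1\}).
\]
The deterministic policies attain this bound. \hfill\IEEEQED

\section{Pareto Front of the Communication Model}\label{sec:comm}
\subsection{Proof of Theorem~\ref{thm:semantic}}\label{sec:pfsem}
The task is to show that optimal policies do not stay silent for too long, even when the MAP estimate never settles. A set of positive integers has a \emph{uniform density} if its proportion in a window of length $n$ converges as $n\to\infty$, uniformly in the position of the window.

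\begin{lemma}\label{lem:word}
There is a multiple $Q$ of the period of $\Gamma$ such that each sequence $g(z,\cdot)$ has the following properties.
\begin{enumerate}
\item[a)] The positions at which a given finite word occurs, within a given residue class modulo $Q$, have a uniform density.
\item[b)] If a symbol $j$ has arbitrarily long runs, then $\{\theta:g(z,\theta)\ne j\}$ has uniform density zero.
\item[c)] If $\Gamma$ has only real eigenvalues, the sequence is eventually periodic.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:word}.
\end{IEEEproof}

Let $\tau=\min\{t\ge1:S_t\in\cS_1\}$, the slot after the first delivery. Consider the policy that always transmits. A current error $(i,j)$ of duration $\delta$ contributes at most $\sum_{t\ge0}(p_f\Gamma_{i,i})^t\rho_{i,j}(\delta+t)$ to its expected cost before $\tau$. Errors that begin later contribute a bounded amount, by~\eqref{eq:summable} and $\E\tau=1/(1-p_f)$. The successive visits to $\cS_1$ form a finite irreducible chain.

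This policy therefore reaches any given $o\in\cS_1$ from any $s$, with bounded expected time and finite expected cost. The expected cost is bounded on each set $\{\rho(s)\le M\}$, because either $\rho_{i,j}\le M$ everywhere or $\rho_{i,j}(\delta)\le M$ bounds $\delta$.

\begin{lemma}\label{lem:silence}
For each $a\in(0,\cL^\infty)$, there is a constant $C$ such that
\begin{equation}
\E_s\sum_{t<\sigma}c(S_t,U_t)\ge a\,\E_s\sigma-C\label{eq:silence}
\end{equation}
for all states $s$, all policies, and all integrable, possibly randomized, stopping times $\sigma\le\tau$.
\end{lemma}
\begin{IEEEproof}
Along the source path, let $\rho_t$ be the cost that slot $t$ would have if no further packet were delivered. Let $\rho_t^K$ be this cost with the duration $\delta$ replaced by $\min\{\delta,K\}$.

For $t\ge K$, the variable $\rho^K_t$ is a bounded function of the last $K$ source values and estimates. The law of these source values approaches, exponentially and uniformly in $s$, a law that depends only on $z$ and on the current age modulo the period. By Lemma~\ref{lem:word}(a),
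\[
\frac1n\sum_{t<n}\E_s\rho_t^K\longrightarrow J_z^K,
\]
uniformly over the states $s$ with last delivered value $z$.

Let $J_z$ be the upper average cost of permanent silence after a delivery of $z$. Such a delivery can be arranged at finite expected cost, so $\cL(\lambda)\le J_z$ for all $\lambda$. We claim that $J_z\le\sup_KJ_z^K$.

This is immediate if error durations under silence are bounded. Otherwise, $\Gamma$ is aperiodic and some symbol $j$ has arbitrarily long runs in $g(z,\cdot)$. By Lemma~\ref{lem:word}(b), the other symbols have uniform density zero and hence bounded runs. If $\varpi$ is the stationary law of the source, then
\[
J_z^K=\sum_{i\ne j}\sum_{\delta\ge1}\varpi_i(1-\Gamma_{i,i})\Gamma_{i,i}^{\delta-1}\rho_{i,j}(\min\{\delta,K\}),
\]
where $\Gamma_{i,i}^{\delta-1}$ denotes a power of the entry $\Gamma_{i,i}$. If these numbers are bounded in $K$, then $\sum_\delta\Gamma_{i,i}^{\delta-1}\rho_{i,j}(\delta)<\infty$ for each $i\neq j$. An error $(i,j)$ of duration $\delta$ has probability at most $\Gamma_{i,i}^{\delta-1}$ in any slot. Thus, for large $K$,
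\[
J_z-J_z^K\le\sum_{i\ne j}\sum_{\delta>K}\Gamma_{i,i}^{\delta-1}\rho_{i,j}(\delta)\longrightarrow0 .
\]
This proves the claim.

We can therefore fix $K$ and $n$ such that $\E_s\sum_{t<n}\rho_t^K\ge an$ for all $s$. Let $\bar\rho$ bound $\rho_t^K$. Apply this inequality conditionally to every block $[ln,(l+1)n)$ with $ln<\sigma$. The last block overshoots $\sigma$ by at most $n$ slots, so
\[
\E_s\sum_{t<\sigma}\rho_t^K\ge a\E_s\sigma-n\bar\rho .
\]
Before $\tau$, the realized cost equals $\rho_t\ge\rho_t^K$, except in the slot of the delivery. Hence~\eqref{eq:silence} holds with $C=(n+1)\bar\rho$.
\end{IEEEproof}

The next lemma uses the vanishing discount method~\cite{Sen99}, with~\eqref{eq:silence} in place of coercivity.

\begin{lemma}\label{lem:bellman}
Let $\lambda_{\max}$ be active. There are constants $C,M,T^*$ and a finite function $B$ such that, for each $\lambda\in(0,\lambda_{\max}]$, the equation
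\begin{equation}
\cL(\lambda)+h(s)=\min_u\big\{\ell^\lambda(s,u)+\E[h(s')\,|\,s,u]\big\}\label{eq:bellman}
\end{equation}
has a solution with $-C\le h\le B$. For any such solution, every minimizing deterministic policy transmits when $\rho(s)>M$ and satisfies $\sup_s\E_s\tau\le T^*$. All its recurrent classes are light $\lambda$-optimal operating classes.
\end{lemma}
\begin{IEEEproof}
Choose $a\in(\cL(\lambda_{\max}),\cL^\infty)$, and take $C$ from Lemma~\ref{lem:silence}. Let $B(s)$ be the maximum, over $o\in\cS_1$, of the expected $\ell^{\lambda_{\max}}$-cost of always transmitting from $s$ until $\tau_o$.

\textit{Step 1: A solution.}
Let $V_\xi$ be the optimal $\xi$-discounted $\ell^\lambda$-cost, which is finite. Put $m_\xi=\min_{\cS_1}V_\xi$. Then $V_\xi-m_\xi\le B$. The upper limit of Abel means is at most that of Ces\`aro means, so
\[
\limsup_{\xi\uparrow1}(1-\xi)m_\xi\le\cL(\lambda)<a.
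\]
Apply~\eqref{eq:silence} to the minimum of $\tau$ and an independent geometric time. Under a discount-optimal policy, for $\xi$ close to one, this gives
\[
V_\xi(s)-m_\xi\ge\E_s\sum_{t<\tau}\xi^t\big[c(S_t,U_t)-(1-\xi)m_\xi\big]\ge-C .
\]
Along a subsequence, $V_\xi-m_\xi$ converges pointwise to some $h$, and $(1-\xi)m_\xi\to\gamma\le\cL(\lambda)$. Each state has finitely many successors. Hence~\eqref{eq:bellman} holds with $\gamma$ in place of $\cL(\lambda)$. The remaining steps use only this equation, $\gamma\le\cL(\lambda)$, and the bounds on $h$.

\textit{Step 2: Delivery times.}
Let $w(s)\ge\rho(s)-C$ be the expression in braces for $u=0$. The expression for $u=1$ is at most $\lambda+p_fw(s)+(1-p_f)\max_{\cS_1}B$. Transmission is thus strictly better when
\[
\rho(s)>M:=C+\max_{\cS_1}B+\frac{\lambda_{\max}}{1-p_f}.
\]
Iterate the equation under a minimizing policy up to $\min\{\tau,n\}$, and use~\eqref{eq:silence}. This yields
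\[
\big(a-\cL(\lambda_{\max})\big)\,\E_s\min\{\tau,n\}\le B(s)+2C .
\]
So $\E_s\tau$ is bounded on $\{\rho\le M\}$. From any other state, the policy transmits until it delivers a packet or enters this set. This takes mean time at most $1/(1-p_f)$, and we obtain $T^*$.

\textit{Step 3: Optimality and lightness.}
Since $\cS_1$ is finite, the policy has a recurrent class. Every such class meets $\cS_1$, is positive recurrent, and has bounded passage times $T(s)$. Iterating the equation and using $h\ge-C$ shows that $\mu(\ell^\lambda)\le\gamma$. The class is reachable, so it is an operating class and $\cL(\lambda)\le\mu(\ell^\lambda)$. Hence $\gamma=\cL(\lambda)$ and the class is $\lambda$-optimal.

By Markov's inequality and the Markov property, $\Pr_s(\tau>l\lceil2T^*\rceil)\le2^{-l}$. The stationary probability of age $\theta$ therefore decays geometrically, at a rate that depends only on $T^*$. A state of age $\theta$ has rank at most $|\mathcal X|^2\theta^2$. Thus~\eqref{eq:light} holds.
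\end{IEEEproof}

We now prove the three claims of Theorem~\ref{thm:semantic}.

\textit{Claim (ii).}
Let $\lambda$ be active, and choose an active $\lambda_{\max}>\lambda$. Let $\lambda_n\to\lambda$ strictly from one side. Take solutions $h_n$, minimizing policies $\pi_n$, and stationary distributions $\mu_n$ of their classes from Lemma~\ref{lem:bellman}. The $\mu_n$ are tight by the uniform geometric bound. Along a subsequence, $h_n\to h$ and $\pi_n\to\pi$ pointwise, and $\mu_n\to\mu$ in total variation. Then $h$ solves~\eqref{eq:bellman} at $\lambda$ with the same bounds, $\pi$ is minimizing, and $\mu$ is stationary under $\pi$.

Since $\mu_n(f)\in\partial\cL(\lambda_n)$, the limit $\mu(f)$ is the corresponding one-sided derivative of $\cL$ at $\lambda$. This is an endpoint of $\partial\cL(\lambda)$. The measure $\mu$ is a mixture of classes of $\pi$, each of which is light and has its frequency in $\partial\cL(\lambda)$. One of them therefore attains the endpoint. Both endpoints arise in this way, so $\lambda$ is regular.

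\textit{Claim (i).}
The inactive multipliers, if there are any, form an interval $[\lambda_\infty,\infty)\cap(0,\infty)$. For $\lambda>\lambda_\infty$, we have $\partial\cL(\lambda)=\{0\}$. The set $\partial\cL(\lambda_\infty)$ is a single point or an interval. The claim now follows from (ii), Proposition~\ref{prop:null}, and Lemma~\ref{lem:dual}.

\textit{Claim (iii).}
Each $g(z,\cdot)$ is eventually periodic. This follows from Lemma~\ref{lem:word}(c) in the first case, and from the convergence of $\Gamma^\theta$ in the second. Beyond a fixed age, $V_\xi$ then depends on the age only through a residue class. So does the solution $h$ constructed above, and so does the minimizing policy that breaks ties in favor of silence.

Since the $\rho_{i,j}$ are unbounded, this policy transmits whenever $\delta$ exceeds a bound that is independent of $\lambda\le\lambda_{\max}$. Only finitely many policies have these two properties, and each has at most $|\cS_1|$ recurrent classes. On $(0,\lambda_{\max}]$, the function $\cL$ is thus the minimum of finitely many affine functions. \hfill\IEEEQED

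\subsection{Proof of Theorem~\ref{thm:example}}\label{sec:pfex}
The source never stays in place, so every error has duration one and cost one. We solve the Bellman equation explicitly over a range of multipliers.

\textit{Step 1: The estimator.}
Identify $\mathcal X$ with $\mathbb Z_3$. The matrix $\Gamma$ has the eigenvalue
\[
\zeta=-\tfrac12+\tfrac{\sqrt3}{4}\mathrm i=|\zeta|e^{2\pi\mathrm i\alpha/3},\qquad \tfrac87<\alpha<\tfrac76,
\]
where $\alpha\approx1.159$. Fourier inversion gives
\[
\Gamma^\theta_{z,z+j}=\tfrac13+\tfrac23|\zeta|^\theta\cos\tfrac{2\pi}{3}(\theta\alpha-j).
\]
We have $\cos(2\arg\zeta)=1/7$. The only rational cosines of rational multiples of $\pi$ are $0,\pm\frac12,\pm1$~\cite{Niv}, so $\alpha$ is irrational. There are thus no ties, and $g(z,\theta)=z+\lfloor\theta\alpha+\frac12\rfloor$.

Put $n_\theta=\lfloor(\theta+1)\alpha+\frac12\rfloor-\lfloor\theta\alpha+\frac12\rfloor\in\{1,2\}$. The $l$-th value $2$ occurs at
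\[
\theta_l=\big\lceil(l-\tfrac12)/(\alpha-1)\big\rceil-1.
\]
Let $k_l=\theta_{l+1}-\theta_l-1\in\{5,6\}$. The sequence $(k_l)$ codes an irrational rotation, so it is recurrent and not eventually periodic. Its tails $\mathbf k^l=(k_l,k_{l+1},\dots)$ are therefore distinct, and each is a limit of other tails.

Under silence, the error $e=X-g\in\mathbb Z_3$ moves to $e'$ as follows. If $n_\theta=1$, then $e'=e$ or $e+1$, with probabilities $\frac34$ and $\frac14$. If $n_\theta=2$, then $e'=e-1$ or $e$, with the same probabilities. A transmission resets $(\theta,e)$ to $(0,0)$.

\textit{Step 2: Two contractions.}
Fix $\gamma\in[\frac14,\frac27]$ and write $r=\frac34$. For $k\ge1$, define
\[
\Phi_k(x)=4\gamma(1-r^{k+1})+\frac{r^k}4x+\frac{r^{k-1}}4(\gamma-1+rx)^+ .
\]
For $x\in[3\gamma,4\gamma]$, we have $(\gamma-1+rx)^+\le4\gamma-1\le\gamma/2$. It follows that
\begin{equation}
\tfrac{11}8r^{k-1}\gamma\le4\gamma-\Phi_k(x)\le\tfrac{27}{16}r^{k-1}\gamma.\label{eq:ifs}
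\end{equation}
Hence $\Phi_5$ and $\Phi_6$ map $[3\gamma,4\gamma]$ into itself. They are strictly increasing and have Lipschitz constants below $1/8$. Their images are disjoint because $\frac{27}{16}r=\frac{81}{64}<\frac{11}8$.

For $\mathbf j\in\{5,6\}^{\mathbb N}$, define
\begin{align*}
x(\mathbf j,\gamma)&=\lim_{n\to\infty}\Phi_{j_1}\circ\dots\circ\Phi_{j_n}(4\gamma),\\
A(\mathbf j,\gamma)&=\gamma-1+r\,x(\mathbf j,\gamma).
\end{align*}
The function $A$ is jointly continuous, and injective in $\mathbf j$ for fixed $\gamma$. It is convex in $\gamma$, with slope at least one. By~\eqref{eq:ifs}, $3.46\gamma<x(\mathbf j,\gamma)<4\gamma$, so $A(\mathbf j,\frac14)<0<A(\mathbf j,\frac27)$. Thus $A(\mathbf j,\cdot)$ has a unique zero $\gamma^*(\mathbf j)\in(\frac14,\frac27)$. The map $\gamma^*$ is continuous and injective.

\textit{Step 3: The Bellman equation.}
Write $x_l=x(\mathbf k^l,\gamma)$, and put $v(\theta,2)=0$ for all $\theta$. At $\theta=\theta_l$, put
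\[
v(\theta_l,0)=\gamma+x_l/4,\qquad v(\theta_l,1)=A(\mathbf k^l,\gamma)^+ .
\]
At any other $\theta\ge0$, let $\theta_l$ be the next position of a $2$, and put $v(\theta,0)=\Phi_{\theta_l-\theta}(x_l)$ and $v(\theta,1)=0$. We claim that
\begin{equation}
v(\theta,e)=\big(\gamma-\mathbf 1\{e\ne0\}+\E\,v(\theta+1,e')\big)^+ .\label{eq:v}
\end{equation}
Note that $v(\theta_l+1,0)=x_l$ and $\Phi_{k+1}=\gamma+r\Phi_k$. Substitution verifies~\eqref{eq:v} for $e=0$, and for $e=1$ with $n_\theta=2$. In the remaining cases, the bounds $v(\cdot,0)\le4\gamma$ and $v(\cdot,1)\le\gamma/2$ give $\E\,v(\theta+1,e')\le\gamma$. Both sides then vanish, since $2\gamma<1$.

Put $\lambda(\gamma)=v(0,0)$. By~\eqref{eq:v}, $h=-v$ is a bounded solution of the average-cost Bellman equation with multiplier $\lambda(\gamma)$ and gain $\gamma$. Every policy therefore has $\cJ+\lambda(\gamma)F\ge\gamma$. The policy that transmits exactly when $v=0$ is minimizing. It has independent, identically distributed cycles of finite mean length, and attains equality. Hence $\cL(\lambda(\gamma))=\gamma$.

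\textit{Step 4: Breakpoints and corners.}
Unrolling the recursion $x_l=\Phi_{k_l}(x_{l+1})$ gives
\[
\lambda(\gamma)=a_0\gamma+\sum_{l\ge1}a_l\,A(\mathbf k^l,\gamma)^+,
\]
with positive summable coefficients that do not depend on $\gamma$. All terms are convex and nondecreasing, and the $l$-th has a kink at $\gamma^*(\mathbf k^l)$. So $\lambda(\cdot)$ is strictly increasing and has a kink at each of these points. Its inverse is $\cL$, and therefore $\lambda(\gamma^*(\mathbf k^l))\in\Lambda$ for every $l$.

By Steps~1 and~2, these breakpoints form a set with no isolated points. Its closure is uncountable. This closure is a compact subset of $(\lambda(\frac14),\lambda(\frac27))$, an interval of active multipliers.

The function $\cL$ is not affine near any point of the closure. Its right derivative thus takes each value at no more than two such points. Each of these uncountably many values is an endpoint of some $\partial\cL(\lambda)$, and hence the budget of a corner. \hfill\IEEEQED

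\section{Concluding Remarks}\label{sec:end}
On a countable state space, recurrence and coercivity alone place essentially no restriction on the shape of a convex bi-objective front. When the faces of the front are spanned by light-tailed deterministic policies, flat facets cover almost all efficient budgets, for any number of objectives. The tail condition is sufficient and its exponent is sharp; we do not claim that it is necessary.

Under~\eqref{eq:summable}, the semantic communication model has this structure for every finite irreducible source. Its front can nevertheless have uncountably many corners, so the null exceptional set is part of the true answer. We have not bounded the Hausdorff dimension of this set.

\appendices
\section{Proof of Lemma~\ref{lem:standard}}\label{app:standard}
Let $\cM$ be the convex set of probability measures $\mu$ on $\cS\times\mathcal U$ that satisfy the stationary balance equations and have $\mu(c)<\infty$. By Assumption~\ref{as:1} and Fatou's lemma, each set $\{\mu\in\cM:\mu(c)\le r\}$ is compact in total variation. For the same reason, the expected state-action frequencies of any $\pi\in\Pi$ have a limit point $\mu\in\cM$ with $\mu(c)\le\cJ(\pi)$ and $\mu(f)\le F(\pi)$.

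An extreme point of $\cM$ is carried by a single recurrent class of its own stationary policy. That policy does not randomize at any state $s$ of the class, since splitting the return cycles of $s$ by their first action would decompose $\mu$. The irreducible policy of Assumption~\ref{as:1} reaches the class with finite expected time and cost. Every extreme point of $\cM$ is thus an operating class.

For $\lambda>0$, the minimizers of $\mu(\ell^\lambda)$ form a nonempty compact face $\cM_\lambda$ of $\cM$. This face has an extreme point by the Krein--Milman theorem, so the minimum equals $\cL(\lambda)$. The compact convex set $K_\lambda=\{\mu(f):\mu\in\cM_\lambda\}$ is therefore contained in $\partial\cL(\lambda)$.

Conversely, $\partial\cL(\lambda)$ is the convex hull of the limits of gradients $\nabla\cL(\lambda_n)$ with $\lambda_n\to\lambda$~\cite[Thm.~25.6]{Roc}. By compactness, each such limit lies in $K_\lambda$. Thus $K_\lambda=\partial\cL(\lambda)$. Finally, every extreme point of $K_\lambda$ is the image of an extreme point of $\cM_\lambda$. \hfill\IEEEQED

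\section{Proof of Lemma~\ref{lem:word}}\label{app:word}
The argument follows~\cite{BG,Kel}. We give it because we need uniform densities and the statement on runs.

The numbers $\zeta/|\zeta|$, for the nonzero eigenvalues $\zeta$ of $\Gamma$, generate a finitely generated abelian group. Choose a multiple $Q$ of the period such that their $Q$-th powers generate a torsion-free group. Let $e^{2\pi\mathrm i\alpha_1},\dots,e^{2\pi\mathrm i\alpha_k}$ be a basis of this group. Then $1,\alpha_1,\dots,\alpha_k$ are rationally independent. By the Kronecker--Weyl theorem, the sequence $n\alpha$ is equidistributed in the torus $\mathbb T^k$, uniformly over windows. In particular, it visits every nonempty open set with bounded gaps.

Fix $z$, a residue $r$, and symbols $i\ne j$. Put
\[
u(n)=\Gamma^{r+Qn}_{z,j}-\Gamma^{r+Qn}_{z,i}.
\]
By the Jordan form, $u$ is an exponential polynomial for large $n$. Keep its terms of largest modulus and, among those, of largest degree. Either $u$ is eventually zero, or
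\[
u(n)=n^ab^n\big(v(n\alpha)+o(1)\big),
\]
where $b>0$ and $v$ is a nonzero real trigonometric polynomial on $\mathbb T^k$.

Let $Z$ be the union of the zero sets of these finitely many polynomials. It is closed and has Haar measure zero. Fix any neighborhood of $Z$. For large $n$ with $n\alpha$ outside it, $g(z,r+Qn)$ is determined by the signs of the polynomials at $n\alpha$ and by the tie-breaking order. These signs are locally constant off $Z$. The same holds for finite words, with $Z$ replaced by finitely many translates. Equidistribution and shrinking the neighborhood prove (a).

Suppose that $j$ has arbitrarily long runs. If one of the polynomials comparing $j$ with some $i$ were negative somewhere, then $i$ would eventually beat $j$ with bounded gaps. The same would happen if $u$ were eventually zero and the tie went to $i$. Neither is possible. So the signs select $j$ at every point off $Z$ and for every residue, which proves (b).

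If all eigenvalues are real, then $k=0$ and every $v$ is a nonzero constant. Each comparison is eventually constant on each residue class, which proves (c). \hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{LLP} J.~Luo, B.~Li, and N.~Pappas, ``Value of communication in goal-oriented semantic communications: A Pareto analysis,'' arXiv:2512.01454, 2025.
\bibitem{LProle} J.~Luo and N.~Pappas, ``On the role of age and semantics of information in remote estimation of Markov sources,'' arXiv:2507.18514, 2025.
\bibitem{LUA} S.~Liyanaarachchi, S.~Ulukus, and N.~Akar, ``Beyond martingale estimators: Structured estimators for maximizing information freshness in query-based update systems,'' arXiv:2601.22098, 2026.
\bibitem{BG} J.~P. Bell and S.~Gerhold, ``The positivity set of a recurrence sequence,'' arXiv:math/0506398, 2005.
\bibitem{Kel} E.~Kelmendi, ``Computing the density of the positivity set for linear recurrence sequences,'' arXiv:2109.14432, 2021.
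\bibitem{LJS} Y.~Li, P.~Ju, and N.~B. Shroff, ``How to find the exact Pareto front for multi-objective MDPs?'' arXiv:2410.15557, 2024.
\bibitem{BBCFK} T.~Br\'azdil, V.~Bro\v{z}ek, K.~Chatterjee, V.~Forejt, and A.~Ku\v{c}era, ``Markov decision processes with multiple long-run average objectives,'' arXiv:1104.3489, 2011.
\bibitem{LPexact} J.~Luo and N.~Pappas, ``Computing the exact Pareto front in average-cost multi-objective Markov decision processes,'' arXiv:2604.02196, 2026.
\bibitem{Sen93} L.~I. Sennott, ``Constrained average cost Markov decision chains,'' \emph{Probab. Eng. Inf. Sci.}, vol.~7, pp.~69--83, 1993.
\bibitem{Alt} E.~Altman, \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.
\bibitem{Bor} V.~S. Borkar, ``Convex analytic methods in Markov decision processes,'' in \emph{Handbook of Markov Decision Processes}, E.~A. Feinberg and A.~Shwartz, Eds. Kluwer, 2002.
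\bibitem{KW} T.~Kucherenko and C.~Wolf, ``Geometry and entropy of generalized rotation sets,'' \emph{Israel J. Math.}, vol.~199, pp.~791--829, 2014.
\bibitem{Bou} T.~Bousch, ``Le poisson n'a pas d'ar\^etes,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~36, pp.~489--508, 2000.
\bibitem{Gut} C.~E. Guti\'errez, \emph{The Monge--Amp\`ere Equation}. Birkh\"auser, 2001.
\bibitem{Sen99} L.~I. Sennott, \emph{Stochastic Dynamic Programming and the Control of Queueing Systems}. Wiley, 1999.
\bibitem{Niv} I.~Niven, \emph{Irrational Numbers}. Mathematical Association of America, 1956.
\bibitem{Roc} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\end{thebibliography}

\end{document}
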